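# Contour Regions of the Constrained Weighted Bayesian Bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the constrained weighted Bayesian bootstrap gives valid confidence regions at boundary points and singularities of the constraint set, where the bootstrap itself is in general inconsistent. The smallest contour of the observed log-posterior that contains $B$ bootstrap samples covers the true parameter with limiting probability at least $B/(B+1)$. This holds for every tangent cone, convex or not, and with a misspecified likelihood. For $B\ge2$, the bound is attained exactly when the cone is a nonzero subspace. The contour of bootstrap probability $1-\alpha$ has limiting coverage at least $1-2\alpha$, and it can fall below $1-\alpha$. For convex cones of growing statistical dimension we compute its coverage: under a correct model, a 95% contour covers between 95% and 97.5% of the time. Finally, a Lagrange multiplier correction makes the finite-$B$ guarantee uniform over closed constraint sets.

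## 1 Introduction

Order, sign, sparsity and rank constraints matter most when the true parameter lies where the constraint set is not smooth. Examples are two ordered effects that are equal, or a graph with fewer edges than the model allows. At such a point the constrained estimator behaves like the projection of a Gaussian vector onto a cone (Chernoff, 1954; Geyer, 1994; Drton, 2009). The cone depends on the unknown parameter and need not be convex, so no single chi-squared cutoff is exact.

The constrained weighted Bayesian bootstrap (CWBB) of Rosen and Xu (2026), which builds on Newton and Raftery (1994), needs no knowledge of this geometry. Each sample maximizes a randomly weighted log-posterior over the constraint set. Rosen and Xu prove asymptotic normality for smooth equality constraints of full rank, and suggest treating active inequalities as equalities. That reduction changes the limit law. Under $\theta\ge0$ with true value zero, a rescaled sample converges to the positive part of a normal variable rather than to zero, and the bootstrap is inconsistent (Andrews, 2000). Still, the samples are meant to replace posterior samples, so it is natural to rank them by posterior density and form a highest-density region. We ask whether that region covers the truth at the points where the bootstrap fails.

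Existing results do not answer this question. The closest is due to Chen, Christensen and Tamer (2018), who form the same region from exact posterior samples. They prove validity when the tangent cone is convex and an information equality holds. Cavanaugh and Shumway (1997) evaluate the observed likelihood at bootstrap estimates for model selection. Jiang, Liu and Zhang (2024) rank bootstrap estimates in this way, after calibrating the resample size by simulation from the model. Spokoiny and Zhilova (2015) calibrate likelihood contours at interior points with a different weighted statistic.

At boundaries, bootstrap likelihood ratio tests of convex cone hypotheses are anticonservative (Drton and Williams, 2011). The coverage of percentile intervals has been worked out in particular models (Wang, Marriott and Li, 2017; Chakraborty and Ghosal, 2021). Valid alternatives simulate from a specified cone (Lee, Bhattacharya and Subba Rao, 2026), tune a smaller resample size (Lee and Yang, 2020), or split the data (Wasserman, Ramdas and Balakrishnan, 2020; Takatsu and Kuchibhotla, 2025).

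In this work, we show that unmodified CWBB samples suffice, without convexity or the information equality. In the limit, the log-posterior difference between a sample and the truth changes sign when the sampling noise and the bootstrap noise are exchanged. The comparisons between the truth and $B$ samples are therefore one player's games in a tournament of $B+1$ exchangeable players. The smallest contour containing the samples misses the truth only if that player wins every game, and at most one player can do so.

The tournament count is due to Landau (1953), and Barber et al. (2021) used it to bound the coverage of the jackknife+. That an inconsistent bootstrap can be valid on average over the data is the theme of Cavaliere and Georgiev (2020). Our contributions are the antisymmetry for arbitrary cones, the resulting bounds and their case of equality, the coverage formula for large convex cones, and a uniform version.

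## 2 Methods

We consider independent and identically distributed observations $X_{1:n}$, a working log-likelihood $\ell(x\mid\theta)$ on $\Theta\subset\mathbb R^p$, a prior density $\pi$, and a constraint set $\tilde\Theta\subset\Theta$. The observed and weighted log-posteriors are

$$
L_n(\theta)=\sum_{i=1}^n\ell(X_i\mid\theta)+\log\pi(\theta),\qquad
\tilde L_{n,b}(\theta)=\sum_{i=1}^n w^{(b)}_{n,i}\,\ell(X_i\mid\theta)+\log\pi(\theta).
$$

The first two steps below are the sampler of Rosen and Xu.

**Algorithm 1.** *Contour region from $B$ samples, with rank $1\le k\le B$.*

1. For $b=1,\dots,B$, independently sample $w_n^{(b)}\sim n\times\mathrm{Dirichlet}(1,\dots,1)$.
2. Let $\check\theta_b$ maximize $\tilde L_{n,b}$ over $\tilde\Theta$.
3. Let $L_{(k)}$ be the $k$th smallest of $L_n(\check\theta_1),\dots,L_n(\check\theta_B)$.
4. Output $R_n(k,B)=\{\theta\in\tilde\Theta: L_n(\theta)\ge L_{(k)}\}$.

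The nominal level is $1-k/(B+1)$. With unlimited samples, the corresponding region of nominal level $1-\alpha$ is

$$
R_n(\alpha)=\big\{\theta\in\tilde\Theta:\ \mathrm{pr}\{L_n(\check\theta_1)\le L_n(\theta)\mid X_{1:n}\}\ge\alpha\big\}.
$$

We also study a corrected region. Fix any $\epsilon>0$, and let $R_n^\dagger(k,B)$ consist of the $\theta\in\tilde\Theta$ that satisfy

$$
L_n(\theta)-\tfrac12\nabla\tilde L_{n,b}(\check\theta_b)^\top(\theta-\check\theta_b)+\epsilon\ \ge\ L_n(\check\theta_b) \tag{1}
$$

for at least $k$ values of $b$. For affine equality constraints the gradient term vanishes. For constraints $A\theta\ge c$ it equals $\frac12\check\lambda_b^\top(A\theta-c)$, where $\check\lambda_b\ge0$ is the Lagrange multiplier of the $b$th problem.

**Illustrative example.** Let $X_i\sim N(\theta,I_p)$ with a flat prior, allow at most one nonzero coordinate, and let the true mean be zero. The constraints $\theta_i\theta_j=0$, $i\ne j$, have zero Jacobian there. A CWBB sample keeps the coordinate of the weighted mean that is largest in absolute value. By Theorem 1 below, $R_n(1,19)$ has limiting coverage at least 95% for every $p$.

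Exact posterior samples would not give this. Put $Z=n^{1/2}\bar X$ and use length measure on the axes as the prior. A posterior sample selects axis $j$ with probability proportional to $\exp(Z_j^2/2)$. Its log-likelihood exceeds that of the truth by $(Z_j^2-\zeta^2)/2$, with $\zeta$ an independent standard normal variable. As $p\to\infty$, we have $p^{-1}\sum_j\exp(Z_j^2/2)\to\infty$, while the axes with $|Z_j|\le M$ contribute at most $\exp(M^2/2)$ to this average. The selected $|Z_j|$ thus diverges in probability, and the contour through 19 exact samples has coverage tending to zero.

## 3 Theory

The regularity conditions are stated in the Supplementary Material. They require a smooth log-likelihood whose score has mean zero at $\theta_0\in\tilde\Theta$, consistency of the samples, and a tangent cone $K$ at $\theta_0$. The last holds at every point of a convex or semialgebraic set (for the latter, see Drton, 2009, Lemma 3.3). The data need not come from the model.

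We choose linear coordinates in which the expected negative Hessian of $\ell$ at $\theta_0$ is $I$, and write $\Sigma$ for the covariance of the score. A correct regular model has $\Sigma=I$. Let $\Pi_K(w)$ be a nearest point of $K$ to $w$, and let $Z_0,Z_1,\dots$ be independent $N(0,\Sigma)$ vectors. Here $Z_0$ represents the data and $Z_b$ the $b$th weight vector.

The rescaled sample $n^{1/2}(\check\theta_b-\theta_0)$ converges in distribution to $u_b=\Pi_K(Z_0+Z_b)$. Projection onto any closed cone satisfies $\|u_b\|^2=u_b^\top(Z_0+Z_b)$. Consequently

$$
2\{L_n(\check\theta_b)-L_n(\theta_0)\}\ \Rightarrow\ 2u_b^\top Z_0-\|u_b\|^2=T(Z_0,Z_b), \tag{2}
$$

where

$$
T(z,z')=(z-z')^\top\Pi_K(z+z')=-T(z',z).
$$

Write $U=\mathrm{pr}\{T(Z_0,Z_1)\le0\mid Z_0\}$. Coverage probabilities are taken over both the data and the weights.

**Theorem 1.** *Under Conditions 1–3, the following hold.*

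*(a) For $1\le k\le B$,*

$$
\lim_{n\to\infty}\mathrm{pr}\{\theta_0\notin R_n(k,B)\}=\mathrm{pr}\{\mathrm{Binomial}(B,U)<k\}\le\frac{2k-1}{B+1}.
$$

*(b) In particular, $R_n(1,B)$ has limiting coverage at least its nominal level $B/(B+1)$. For $B\ge2$, equality holds if and only if $K$ is a nonzero linear subspace.*

*(c) For $0<\alpha<1$, every limit point of $\mathrm{pr}\{\theta_0\notin R_n(\alpha)\}$ lies between $\mathrm{pr}(U<\alpha)$ and $\mathrm{pr}(U\le\alpha)$, and $\mathrm{pr}(U\le\alpha)\le2\alpha$.*

Thus 19 optimizations give an asymptotic 95% region at every point of a semialgebraic constraint set. Larger values of $k$ and $B$ reduce the Monte Carlo variability of the region, at the price of a factor of at most two in the bound. This factor cannot be removed entirely.

**Proposition 1.** *For every $\alpha\in(0,1)$ there are a finite union of rays $K$ and a positive-definite $\Sigma$ such that $\mathrm{pr}(U<\alpha)>\alpha$.*

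Any such pair arises from $X_i\sim N(0,\Sigma)$, $\ell(x\mid\theta)=-\|x-\theta\|^2/2$ and $\tilde\Theta=K$. Hence $R_n(\alpha)$ can undercover.

For convex cones, however, the loss disappears as the cone grows. Let $\delta=\mathbb E\|\Pi_K(\xi)\|^2$, with $\xi\sim N(0,I)$, be the statistical dimension of $K$ (Amelunxen et al., 2014), and let

$$
\rho=\mathrm{corr}\{T(Z_0,Z_1),\,T(Z_0,Z_2)\}.
$$

**Theorem 2.** *Assume Conditions 1–3. Suppose that $K\neq\{0\}$ is convex and that $\Sigma$ has condition number at most $\kappa$. Then, for every $\alpha\in(0,1)$,*

$$
\limsup_{n\to\infty}\left|\,\mathrm{pr}\{\theta_0\in R_n(\alpha)\}-\Phi\left\{\Big(\frac{1-\rho}{\rho}\Big)^{1/2}\Phi^{-1}(1-\alpha)\right\}\right|\le C_\kappa\,\delta^{-1/10},
$$

*where $C_\kappa$ depends only on $\kappa$. Moreover, $2^{-1-\kappa}\le\rho\le1/2$. If $\Sigma$ is a multiple of $I$, then $53/128\le\rho\le1/2$.*

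Since $\rho\le1/2$, the coverage is at least $1-\alpha-C_\kappa\delta^{-1/10}$ for $\alpha\le1/2$. Under a correct model the region also cannot be very conservative, because the normal quantile is inflated by at most $(75/53)^{1/2}<1.19$. For $\alpha=0.05$, along any sequence of convex cones with $\delta\to\infty$, all limit points of the coverage lie in $[0.95,0.975]$.

Theorems 1 and 2 fix the constraint set. If a boundary lies at distance of order $n^{-1/2}$ from $\theta_0$, the local set is not a cone, and Section 4.3 shows that coverage can fail. The gradient term in (1) restores the antisymmetry.

**Theorem 3.** *Let $\tilde\Theta=\tilde\Theta_n$ be any sequence of constraint sets for which Conditions 1 and 2 hold. Then, for every $\epsilon>0$ and $1\le k\le B$,*

$$
\limsup_{n\to\infty}\mathrm{pr}\{\theta_0\notin R_n^\dagger(k,B)\}\le\frac{2k-1}{B+1}.
$$

No tangent cone is assumed here. When $\ell$ and $\log\pi$ are concave, Condition 2 imposes no geometric restriction, so the bound is uniform over closed sets containing $\theta_0$. Sample splitting also gives validity under arbitrary constraints (Takatsu and Kuchibhotla, 2025). The region (1) obtains it from the existing CWBB samples, and for affine constraints it is the ordinary full-data contour, up to $\epsilon$.

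## 4 Examples

The examples are analytic. Supporting calculations are in Appendix A.

### 4.1 Nonnegative Ordered Regression Coefficients

Consider linear regression with standard normal errors, covariates satisfying $\mathbb E xx^\top=I$, a normal prior, and $0\le\theta_1\le\dots\le\theta_p$. Theorem 1 applies for every pattern of ties. At $\theta_0=0$, the statistical dimension is $\delta=\frac12\sum_{j\le p}1/j$ (Amelunxen et al., 2014).

To measure the size of a contour, we use the limiting deviance $D(u)=\|u-Z_0\|^2-\operatorname{dist}^2(Z_0,K)$. The truth and a CWBB sample both have expected deviance $\delta$. The cutoff of the smallest contour containing $B$ samples has expectation at most $\delta+2(B\delta)^{1/2}$, which is of order $\log p$.

A sample from the limiting exact posterior, $N(Z_0,I)$ truncated to $K$, has expected deviance at least $p-(p\delta)^{1/2}$. For $p=30$, the expected deviance is about 2.0 for CWBB and more than 22 for the posterior.

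### 4.2 Sparse Precision Matrices

Use the Gaussian likelihood with a flat prior over precision matrices having at most $s$ edges, where $s$ is less than the number of possible edges. If the true graph has fewer than $s$ edges, then $K$ is a nonconvex union of subspaces. By Theorem 1, $R_n(1,19)$ has limiting coverage strictly above 95%. The data need not be Gaussian. It suffices that they have mean zero and that the distinct entries of $XX^\top$ have a finite nonsingular covariance matrix.

### 4.3 Many Sign Constraints

Let $X_i\sim N(0,I_p)$, with the normal location model constrained to the nonnegative orthant. Then $\delta=p/2$ and

$$
\rho=\frac13+\frac{\sqrt3}{4\pi}\approx0.471 .
$$

The limiting coverage of $R_n(0.05)$ therefore tends to approximately 95.9% as $p\to\infty$.

Now move the constraints to $\theta_j\ge-n^{-1/2}$. For fixed $B$, the limiting coverage of $R_n(1,B)$ tends to zero as $p\to\infty$. By Theorem 3, that of $R_n^\dagger(1,B)$ remains at least $B/(B+1)$.

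## 5 Discussion

At a boundary or singularity, CWBB need not reproduce the posterior or the sampling distribution of the estimator. Its samples nevertheless calibrate contours of the observed log-posterior. The guarantee concerns the whole parameter. The image of the region gives a valid, usually conservative, set for any functional, but we make no claim for coordinatewise percentile intervals.

The results have three main limitations. The dimension is fixed while $n\to\infty$, so models with one observation per parameter, such as the option surface of Rosen and Xu, are not covered. The constraint must be correct, although the likelihood need not be. The weighted problems must be solved globally, which can be expensive for nonconvex sets.

We have not determined the best constant in Theorem 1 for $k>1$, and we do not claim that the constant $53/128$ or the exponent $1/10$ is sharp. Proposition 1 uses both nonconvexity and misspecification. It remains open whether $R_n(0.05)$ attains its nominal level for every convex cone under a correct model.

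## References

- Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. *Inf. Inference* 3.
- Andrews, D. W. K. (2000). Inconsistency of the bootstrap when a parameter is on the boundary of the parameter space. *Econometrica* 68.
- Barber, R. F., Candès, E. J., Ramdas, A. and Tibshirani, R. J. (2021). Predictive inference with the jackknife+. *Ann. Statist.* 49.
- Cavaliere, G. and Georgiev, I. (2020). Inference under random limit bootstrap measures. *Econometrica* 88.
- Cavanaugh, J. E. and Shumway, R. H. (1997). A bootstrap variant of AIC for state-space model selection. *Statist. Sinica* 7.
- Chakraborty, M. and Ghosal, S. (2021). Coverage of credible intervals in nonparametric monotone regression. *Ann. Statist.* 49.
- Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143.
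- Chen, X., Christensen, T. M. and Tamer, E. (2018). Monte Carlo confidence sets for identified sets. *Econometrica* 86.
- Chernoff, H. (1954). On the distribution of the likelihood ratio. *Ann. Math. Statist.* 25.
- Drton, M. (2009). Likelihood ratio tests and singularities. *Ann. Statist.* 37.
- Drton, M. and Williams, B. (2011). Quantifying the failure of bootstrap likelihood ratio tests. *Biometrika* 98.
- Geyer, C. J. (1994). On the asymptotics of constrained M-estimation. *Ann. Statist.* 22.
- Goldstein, L., Nourdin, I. and Peccati, G. (2017). Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula. *Ann. Appl. Probab.* 27.
- Jiang, Y., Liu, C. and Zhang, H. (2024). Finite sample valid inference via calibrated bootstrap. arXiv:2408.16763.
- Landau, H. G. (1953). On dominance relations and the structure of animal societies III. *Bull. Math. Biophys.* 15.
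- Lee, J., Bhattacharya, A. and Subba Rao, S. (2026). Statistical inference for boundary constrained parameters. arXiv:2610.33321.
- Lee, S. M. S. and Yang, P. (2020). Bootstrap confidence regions based on M-estimators under nonstandard conditions. *Ann. Statist.* 48.
- Newton, M. A. and Raftery, A. E. (1994). Approximate Bayesian inference with the weighted likelihood bootstrap. *J. R. Stat. Soc. B* 56.
- Rosen, S. and Xu, J. (2026). Constrained weighted Bayesian bootstrap. arXiv:2606.04237.
- Spokoiny, V. and Zhilova, M. (2015). Bootstrap confidence sets under model misspecification. *Ann. Statist.* 43.
- Takatsu, K. and Kuchibhotla, A. K. (2025). Honest inference for stochastic optimization. arXiv:2501.07772.
- Wang, C., Marriott, P. and Li, P. (2017). Asymptotic coverage probabilities of bootstrap percentile confidence intervals for constrained parameters. arXiv:1712.02469.
- Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. *Proc. Natl. Acad. Sci.* 117.

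# Supplementary Material

## A Additional Example Results

### A.1 Nonnegative Ordered Regression Coefficients

We have $D(0)=\|\Pi_K Z_0\|^2$ and, by (2), $D(u_b)=D(0)-T(Z_0,Z_b)$. The vectors $Z_0-Z_b$ and $Z_0+Z_b$ are independent $N(0,2I)$, so $\mathbb ET=0$ and $\mathbb ET^2=4\delta$. Hence $\mathbb ED(u_b)=\delta$ and $\mathbb E\max_bD(u_b)\le\delta+(4B\delta)^{1/2}$.

Now fix $Z_0$ and let $u$ follow $N(Z_0,I)$ truncated to $K$. Put $a=\|\Pi_KZ_0\|$ and $r^2=\mathbb E\|u\|^2$. The integral $t^p\int_K\exp(tu^\top Z_0-t^2\|u\|^2/2)\,du$ does not depend on $t>0$. Differentiating at $t=1$ gives $r^2=p+\mathbb Eu^\top Z_0$.

Since $u^\top Z_0\le a\|u\|$ on $K$, we get $r^2\le p+ar$, and so $r\le a+p^{1/2}$. Therefore

$$
\mathbb ED(u)=a^2+p-\mathbb Eu^\top Z_0\ge p-ap^{1/2}.
$$

Averaging over $Z_0$ and using $\mathbb Ea\le\delta^{1/2}$ gives the stated bound.

### A.2 Many Sign Constraints

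In the notation of Section B.4, equation (7) reads $\rho=Q(1/2)/2+Q'(1/2)/4$. For the orthant, $Q(t)=2\mathbb E(\zeta_+\zeta'_+)$, where $\zeta,\zeta'$ are standard normal with correlation $t$. Thus

$$
Q(t)=\{(1-t^2)^{1/2}+t(\pi-\arccos t)\}/\pi,
$$

which gives the value of $\rho$.

For the shifted constraints, apply Lemma 3 with $C=[-1,\infty)^p$. The limit of $2\{L_n(\check\theta_b)-L_n(0)\}$ is

$$
u_b^\top(Z_0-Z_b)+\sum_{j=1}^p(-1-Z_{0j}-Z_{bj})_+ .
$$

The first term has mean zero and variance $O(p)$. The second grows linearly in $p$ by the law of large numbers. So all $B$ limits are positive with probability tending to one as $p\to\infty$.

## B Proof of Main Results

### B.1 Proof Preliminaries

Write $w^{(b)}_{n,i}=Y_{b,i}/\bar Y_b$, where the $Y_{b,i}$ are independent unit exponentials, independent of the data. Convergence in probability and in distribution refer to the joint law of the data and weights.

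**Condition 1** (Smoothness). The set $\Theta$ contains a closed ball around $\theta_0$. On this ball, $\log\pi$ is continuously differentiable, $\ell(x\mid\cdot)$ is twice continuously differentiable, and $\mathbb E\sup_\theta\|\nabla^2\ell(X\mid\theta)\|<\infty$. The score at $\theta_0$ has mean zero and finite positive-definite covariance. The matrix $J=-\mathbb E\nabla^2\ell(X\mid\theta_0)$ is positive-definite.

**Condition 2** (Consistency). The set $\tilde\Theta$ is closed in $\Theta$ and contains $\theta_0$. Each $\check\theta_b$ is the same measurable function of the data and its own weights. It maximizes $\tilde L_{n,b}$ over $\tilde\Theta$ with probability tending to one, and it converges to $\theta_0$ in probability.

**Condition 3** (Tangent cone). There is a closed cone $K$ such that $\operatorname{dist}\{v,t^{-1}(\tilde\Theta-\theta_0)\}\to\operatorname{dist}(v,K)$ for every $v$ as $t\downarrow0$.

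Condition 3 is Chernoff regularity. Distance functions are 1-Lipschitz, so their pointwise convergence is uniform on bounded sets. All our regions are equivariant under linear changes of coordinates, so we take $J=I$.

The first lemma collects standard facts. We fix a measurable selection $\Pi_C$ of nearest points.

**Lemma 1.** *Let $C\subset\mathbb R^p$ be closed and nonempty.*

*(i) Almost every $w$ has a unique nearest point in $C$, and $\Pi_C$ is continuous at every such $w$. If $u$ is a nearest point of $w$, it is the only nearest point of $w+t(u-w)$ for $0<t\le1$.*

*(ii) Suppose $C\ne\{0\}$ is a cone, and let $g(w)=\max\{e^\top w:e\in C,\|e\|=1\}$. Every nearest point $u$ of $w$ satisfies $u^\top w=\|u\|^2$ and $\|u\|=g(w)_+$. The set $\{g=0\}$ is Lebesgue null.*

*Proof.* The function $\sup_{u\in C}(2u^\top w-\|u\|^2)$ is finite and convex, and twice any nearest point is a subgradient. It is differentiable almost everywhere, which gives uniqueness. Nearest points of a sequence $w_m\to w$ are bounded, and their limit points are nearest points of $w$, which gives continuity. Apart from $u$, the closed ball about $w+t(u-w)$ through $u$ lies in the open ball about $w$ through $u$. This proves (i).

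For (ii), minimize first along each ray. The set $\{g=0\}$ lies in the boundary of the convex set $\{g\le0\}$, so it is null. ∎

**Lemma 2** (Landau, 1953; Barber et al., 2021). *Let $Z_0,\dots,Z_B$ be exchangeable, and let $\psi$ be measurable with $\psi(z,z')=-\psi(z',z)$. Then*

$$
\mathrm{pr}\big[\#\{1\le b\le B:\psi(Z_0,Z_b)\le0\}<k\big]\le\frac{2k-1}{B+1}.
$$

*Proof.* Say that $i$ beats $j$ if $\psi(Z_i,Z_j)>0$. Call $i$ strong if it fails to beat at most $k-1$ others. If there are $m$ strong players, each pair of them contributes at least one failure. So $m(m-1)/2\le m(k-1)$, and $m\le2k-1$. By exchangeability, player $0$ is strong with probability $\mathbb Em/(B+1)$. ∎

The next lemma is the usual projection limit (Geyer, 1994), stated jointly over the samples.

**Lemma 3.** *Assume Conditions 1 and 2 for sets $\tilde\Theta_n$, and put $C_n=n^{1/2}(\tilde\Theta_n-\theta_0)$. Suppose $\operatorname{dist}(\cdot,C_n)\to\operatorname{dist}(\cdot,C)$ for a closed set $C$. With $s_i=\nabla\ell(X_i\mid\theta_0)$, define*

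$$
Z_{n,0}=n^{-1/2}\sum_i s_i,\qquad W_{n,b}=n^{-1/2}\sum_iw_{n,i}^{(b)}s_i,\qquad \check u_b=n^{1/2}(\check\theta_b-\theta_0).
$$

*Let $u_b=\Pi_C(Z_0+Z_b)$. Then, jointly over $b\le B$,*

$$
(Z_{n,0},W_{n,b},\check u_b)\Rightarrow(Z_0,\,Z_0+Z_b,\,u_b).
$$

*Jointly with these,*

$$
\begin{aligned}
\Delta_{n,b}=2\{L_n(\check\theta_b)-L_n(\theta_0)\}&\Rightarrow2u_b^\top Z_0-\|u_b\|^2,\\
\nabla\tilde L_{n,b}(\check\theta_b)^\top(\check\theta_b-\theta_0)&\Rightarrow(Z_0+Z_b-u_b)^\top u_b .
\end{aligned}
$$

*Proof.* The vectors $(s_i,(Y_{1,i}-1)s_i,\dots,(Y_{B,i}-1)s_i)$ are independent and identically distributed, with mean zero and covariance $\mathrm{diag}(\Sigma,\dots,\Sigma)$. The central limit theorem and $\bar Y_b\to1$ give the joint limit of $Z_{n,0}$ and the $W_{n,b}$.

Choose $r_n\to0$ with $n^{1/2}r_n\to\infty$ and $\mathrm{pr}(\|\check\theta_b-\theta_0\|>r_n)\to0$. The weights are nonnegative with mean one, so

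$$
\mathbb E\sup_{\|\theta-\theta_0\|\le r_n}\Big\|\frac1n\sum_iw^{(b)}_{n,i}\{\nabla^2\ell(X_i\mid\theta)-\nabla^2\ell(X_i\mid\theta_0)\}\Big\|
\le\mathbb E\sup_{\|\theta-\theta_0\|\le r_n}\|\nabla^2\ell(X\mid\theta)-\nabla^2\ell(X\mid\theta_0)\| .
$$

The right side tends to zero by dominated convergence. The weighted average Hessian at $\theta_0$ tends to $-I$, and $\nabla\log\pi$ is bounded near $\theta_0$. Hence, uniformly over $\|u\|\le n^{1/2}r_n$,

$$
n^{-1/2}\nabla\tilde L_{n,b}(\theta_0+n^{-1/2}u)=W_{n,b}-u+o_p(1)(1+\|u\|). \tag{3}
$$

Integrating along the segment from $0$ to $u$ gives

$$
\tilde L_{n,b}(\theta_0+n^{-1/2}u)-\tilde L_{n,b}(\theta_0)=u^\top W_{n,b}-\tfrac12\|u\|^2+o_p(1)(\|u\|+\|u\|^2). \tag{4}
$$

The same expansions hold for $L_n$, with $Z_{n,0}$ in place of $W_{n,b}$.

The left side of (4) is nonnegative at $\check u_b$, so $\check u_b=O_p(1)$. A nearest point of $C_n$ to $W_{n,b}$ has norm at most $2\|W_{n,b}\|$. Comparing it with $\check u_b$ in (4) gives

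$$
\|W_{n,b}-\check u_b\|^2\le\operatorname{dist}^2(W_{n,b},C_n)+o_p(1).
$$

Also $\operatorname{dist}(\check u_b,C_n)=0$. In any subsequential joint weak limit, the limit of $\check u_b$ is therefore a nearest point of $C$ to $Z_0+Z_b$. By Lemma 1 it equals $u_b$ almost surely. The last two limits follow from (3) and from (4) for $L_n$. ∎

If $\Theta$ is convex and $\ell$ and $\log\pi$ are concave, maximizers are automatically consistent, for any sets containing $\theta_0$. Indeed, (4) uses only Condition 1. It is negative on a large sphere $\|u\|=M$ with high probability, and by concavity it is then negative outside that sphere.

### B.2 Proof of Proposition 1

We first construct a scalar game with the required property and then approximate it by cones. Write $\bar\Phi=1-\Phi$, and let $\phi$ be the standard normal density.

*The scalar game.* Let $\xi,\zeta$ be independent standard normal variables. For $t\in\mathbb R$ and $\sigma>0$, define the continuous function

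$$
v(x)=\mathrm{pr}\big\{x-\xi+\sigma\zeta\,\mathbf 1(x+\xi>2t)\le0\big\}.
$$

If $x=t+y$ with $y>0$, the event occurs exactly when $\xi>t-y$ and $\xi\ge t+y+\sigma\zeta$. So

$$
v(t+y)=\mathbb E\bar\Phi(t+M_y),\qquad M_y=\max(-y,\,y+\sigma\zeta)=\sigma\zeta/2+|y+\sigma\zeta/2| .
$$

Taylor's theorem gives $\bar\Phi(t+M)\le\bar\Phi(t)-\phi(t)M+M^2/8$. For $y\le\sigma$ we have $\mathbb EM_y\ge\sigma/\sqrt{2\pi}$ and $\mathbb EM_y^2\le3\sigma^2$. For $y>\sigma$ we have $M_y\ge\sigma(1+\zeta)$, and we apply the Taylor bound to this smaller variable. In both cases

$$
v(t+y)\le\bar\Phi(t)-\sigma\phi(t)/3+\sigma^2 .
$$

Choose $\sigma$ so that the right side is below $\alpha$ at $t=\Phi^{-1}(1-\alpha)$, and then decrease $t$ slightly. This gives

$$
\sup_{x>t}v(x)<\alpha<\bar\Phi(t). \tag{5}
$$

*The cones.* The maximum of $m$ independent $N(0,2)$ variables is $a_m+o_p(1)$, for constants $a_m\sim2(\log m)^{1/2}$. Define $\eta$ by $\eta\,a_{2^m}=\sqrt2\sigma a_m+2t$. Then $\eta>0$ for large $m$, and $\eta\to0$.

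Divide the coordinates into a first coordinate, a block $A$ of size $m$, a block $A'$ of size $2^m$, and a last coordinate $p$. Let $\Sigma=\mathrm{diag}(1,\dots,1,m^{-2})$. Let $K$ be the union of the rays through

$$
2e_1+\sqrt2\sigma e_j\quad(j\in A),\qquad e_1+\eta e_j+(3+2\sigma^2-\eta^2)^{1/2}e_p\quad(j\in A').
$$

These vectors have equal lengths. The projection of $w=Z_0+Z_b$ therefore lies along the one with the largest inner product with $w$, provided this is positive. The largest inner products in the two families are

$$
2w_1+\sqrt2\sigma a_m+o_p(1),\qquad w_1+2t+\sqrt2\sigma a_m+o_p(1),
$$

and both diverge.

Let $j_b$ maximize $(Z_0+Z_b)_j$ over $A$, and put $\zeta_b=(Z_0-Z_b)_{j_b}/\sqrt2$. Since $Z_0-Z_b$ is independent of $Z_0+Z_b$, the variable $\zeta_b$ is standard normal. For the same reason, the coordinate of $Z_0-Z_b$ selected in $A'$ is $O_p(1)$. With probability tending to one, $T(Z_0,Z_b)$ thus has the sign of

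$$
Z_{01}-Z_{b1}+\sigma\zeta_b\,\mathbf 1(Z_{01}+Z_{b1}>2t).
$$

The pair $(\zeta_1,\zeta_2)$ is independent of the first coordinates. We show that its entries are asymptotically independent. The maximum over $A$ of $(2Z_0+Z_1+Z_2)_j$ is $\{1+o_p(1)\}(12\log m)^{1/2}$. If $j_1=j_2$, this maximum equals $2a_m+o_p(1)$, where $2a_m\sim(16\log m)^{1/2}$. Hence $\mathrm{pr}(j_1=j_2)\to0$.

Define $\zeta_2'$ like $\zeta_2$, but maximizing over $A\setminus\{j_1\}$. Then $\zeta_2'=\zeta_2$ when $j_1\ne j_2$. Given $Z_0+Z_1$ and all coordinates of $Z_0,Z_1,Z_2$ other than $j_1$, the variable $\zeta_1$ is still standard normal. It is therefore independent of $\zeta_2'$.

Put $I_b=\mathbf 1\{T(Z_0,Z_b)\le0\}$. Given $Z_0$, the variables $I_1$ and $I_2$ are independent with mean $U$. Their limits are independent with mean $v(Z_{01})$ given $Z_{01}$. Hence

$$
\mathbb E\{U-v(Z_{01})\}^2=\mathbb E\big[\{I_1-v(Z_{01})\}\{I_2-v(Z_{01})\}\big]\to0 .
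$$

By (5), $\liminf_m\mathrm{pr}(U<\alpha)\ge\bar\Phi(t)>\alpha$. ∎

### B.3 Proof of Theorem 1

The limit (2) can have an atom at zero, so the convergence of the comparisons needs a separate argument.

**Lemma 4.** *Under Conditions 1–3, the indicators $\mathbf 1(\Delta_{n,b}>0)$, $b\le B$, converge jointly in distribution to $\mathbf 1\{T(Z_0,Z_b)>0\}$.*

*Proof.* Lemma 3 applies with $C=K$, and Lemma 1(ii) then gives (2).

On the event $\check u_b\ne0$, let $e=\check u_b/\|\check u_b\|$. This unit vector belongs to $t^{-1}(\tilde\Theta-\theta_0)$ with $t=\|\check\theta_b-\theta_0\|$, so $\operatorname{dist}(e,K)=o_p(1)$ by Condition 3. If $K=\{0\}$, this forces $\mathrm{pr}(\check u_b\ne0)\to0$, and the lemma follows.

Otherwise, evaluate (4) at $\check u_b$ and divide by $\|\check u_b\|$ to get $e^\top W_{n,b}\ge-o_p(1)$. With $g$ as in Lemma 1, it follows that $g(W_{n,b})\ge-o_p(1)$ on the event $\check u_b\neq0$. Since $g(Z_0+Z_b)\ne0$ almost surely,

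$$
\mathrm{pr}\{\check u_b\ne0,\ g(W_{n,b})\le0\}\to0 .
$$

The event $\Delta_{n,b}>0$ implies $\check u_b\neq0$. We may therefore replace its indicator by $\mathbf 1\{g(W_{n,b})>0,\Delta_{n,b}>0\}$.

Given $Z_0+Z_b$ with $g(Z_0+Z_b)>0$, the variable $T(Z_0,Z_b)$ is normal with positive variance. So the map $(x,y)\mapsto\mathbf 1(x>0,y>0)$ is almost surely continuous at $(g(Z_0+Z_b),T(Z_0,Z_b))$. The continuous mapping theorem completes the proof, because $T=0$ when $g\le0$. ∎

We say that $z$ beats $z'$ if $T(z,z')>0$.

**Lemma 5.** *If $B\ge2$ and $K$ is not a nonzero subspace, then with positive probability none of $Z_0,\dots,Z_B$ beats all the others.*

*Proof.* Suppose first that $K$ is convex and contains no line. Its polar cone has nonempty interior. When all the $Z_i$ lie in the polar cone, so do their pairwise sums, and every comparison is a tie.

In the remaining cases we find three open sets that beat one another cyclically. With positive probability all players lie in these sets and each set is occupied, and then every player is beaten. The change of variables $x=z_1+z_2$, $y=z_1+z_3$, $w=z_2+z_3$ is invertible, and

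$$
T(z_1,z_2)=(y-w)^\top\Pi_Kx,\qquad T(z_2,z_3)=(x-y)^\top\Pi_Kw,\qquad T(z_3,z_1)=(w-x)^\top\Pi_Ky. \tag{6}
$$

It suffices to make these three numbers all positive, or all negative, at continuity points of $\Pi_K$.

Suppose $K$ is convex, is not a subspace, and has $L=K\cap(-K)\ne\{0\}$. Choose $x\in K$ with $-x\notin K$. By separation there is a $y$ in the polar cone with $x^\top y<0$. With $w=0$, the numbers in (6) sum to $x^\top y$. Decomposing along $L$ and $L^\perp$ gives

$$
T(z,z')=\|z_L\|^2-\|z'_L\|^2+T(z_{L^\perp},z'_{L^\perp}).
$$

By changing the $L$-components of $z_1,z_2,z_3$, we can thus add to (6) any three numbers whose sum is zero. We make all three values equal to $x^\top y/3<0$. Projection onto a convex set is continuous, so this case is complete.

Suppose finally that $K$ is not convex. Motzkin's theorem states that a closed subset of $\mathbb R^p$ is convex if every point has a unique nearest point in it. So some $a$ has distinct nearest points $v_1,v_2$. By Lemma 1,

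$$
\|v_1\|^2=\|v_2\|^2=a^\top v_1=a^\top v_2=r^2>0 .
$$

Let $h$ be a positive multiple of $v_2-v_1$ with $\|h\|<r/2$. Then $h^\top v_1<0<h^\top v_2$. Choose $\eta>0$ with $\eta r^2<h^\top v_2$, and set

$$
x=(1+\eta)a,\qquad y=a,\qquad w=a+h.
$$

Any nearest point $v_3$ of $w$ has $\|v_3\|=g(w)_+\ge r-\|h\|>\|h\|$. Hence $a^\top v_3=\|v_3\|^2-h^\top v_3>0$. Using the nearest points $(1+\eta)v_1$, $v_3$ and $v_2$ for $x$, $w$ and $y$, the numbers in (6) are

$$
-(1+\eta)h^\top v_1,\qquad\eta\,a^\top v_3,\qquad h^\top v_2-\eta r^2 .
$$

All are positive. Move each of $x,y,w$ slightly toward its chosen nearest point. The inequalities persist, and by Lemma 1(i) the new points are continuity points of $\Pi_K$ with those projections. ∎

We now prove Theorem 1.

*Proof.* (a) The event $\theta_0\notin R_n(k,B)$ says that fewer than $k$ of the $\Delta_{n,b}$ are nonpositive. By Lemma 4, its probability tends to $\mathrm{pr}(M_B<k)$, where

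$$
M_B=\#\{1\le b\le B:T(Z_0,Z_b)\le0\}.
$$

Given $Z_0$, this count is $\mathrm{Binomial}(B,U)$. Lemma 2 gives the bound.

(b) At most one player beats all the others. By exchangeability, $\mathrm{pr}(M_B=0)$ equals $(B+1)^{-1}$ times the probability that such a player exists. If $K$ is a nonzero subspace, then $T(z,z')=\|\Pi_Kz\|^2-\|\Pi_Kz'\|^2$, and such a player exists almost surely. Otherwise Lemma 5 makes the inequality strict.

(c) Let $U_n=\mathrm{pr}(\Delta_{n,1}\le0\mid X_{1:n})$, so that $\theta_0\notin R_n(\alpha)$ exactly when $U_n<\alpha$. For every $B$,

$$
\mathbb EU_n^B=\mathrm{pr}(\Delta_{n,b}\le0\text{ for all }b\le B)\to\mathbb EU^B .
$$

These variables lie in $[0,1]$, so $U_n\Rightarrow U$. The portmanteau theorem gives the first claim.

Next, $M_B/B\to U$ almost surely. For $\alpha<\alpha'<1$, Fatou's lemma and Lemma 2 give

$$
\mathrm{pr}(U\le\alpha)\le\liminf_{B\to\infty}\mathrm{pr}(M_B<\lceil\alpha'B\rceil)\le2\alpha'.
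$$

Let $\alpha'\downarrow\alpha$. ∎

### B.4 Proof of Theorem 2

We start with a conditional form of the second-order Poincaré inequality of Chatterjee (2009). Goldstein, Nourdin and Peccati (2017) used related methods to prove normal approximation for $\|\Pi_K(\xi)\|^2$.

We use Stein's bound in the following form. If $\mathbb E\{F\psi(F)\}=\mathbb E\{\tau\psi'(F)\}$ for all continuously differentiable Lipschitz $\psi$, then the total variation distance from $F$ to $N(0,\sigma^2)$ is at most $2\mathbb E|\tau-\sigma^2|/\sigma^2$.

**Lemma 6.** *Let $\xi_0,\xi_1$ be independent standard normal vectors. Let $H=H(\xi_0,\xi_1)$ have mean zero and a $\lambda$-Lipschitz gradient. Put $\beta^2=\mathbb E\|\nabla H\|^2$, $m=\mathbb E(H\mid\xi_0)$, $r^2=\mathbb Em^2$ and $\sigma^2=\mathbb E(H-m)^2$. If $r,\sigma>0$, then*

$$
\mathbb E\sup_t\Big|\mathrm{pr}(H\le t\mid\xi_0)-\Phi\Big(\frac{t-m}\sigma\Big)\Big|\le\frac{4\lambda\beta}{\sigma^2},\qquad
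\sup_t\Big|\mathrm{pr}(m\le t)-\Phi\Big(\frac tr\Big)\Big|\le\frac{4\lambda\beta}{r^2}.
$$

*Proof.* Let $\nabla_2H$ be the gradient in the second argument. With $\xi'$ standard normal, define

$$
\Gamma(x,y)=\int_0^1\mathbb E\,\nabla_2H\{x,\,ty+(1-t^2)^{1/2}\xi'\}\,dt,\qquad\tau=(\nabla_2H)^\top\Gamma .
$$

The Gaussian covariance identity gives

$$
\mathbb E\{(H-m)\psi(H-m)\mid\xi_0\}=\mathbb E\{\tau\psi'(H-m)\mid\xi_0\}.
$$

In particular, $\mathbb E\tau=\sigma^2$. Both $\nabla_2H$ and $\Gamma$ are $\lambda$-Lipschitz in $(x,y)$ and have $L^2$ norm at most $\beta$. The Gaussian Poincaré inequality in both variables therefore gives $\mathrm{var}(\tau)\le4\lambda^2\beta^2$.

Applying Stein's bound given $\xi_0$ and averaging proves the first inequality. For the second, apply the same argument to $m$ alone. Its gradient is also $\lambda$-Lipschitz with $L^2$ norm at most $\beta$. ∎

We now prove Theorem 2. Constants $C$ depend only on $\kappa$.

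*Proof.* Multiplying $\Sigma$ by a scalar changes neither $U$ nor $\rho$, so assume $\kappa^{-1}I\preceq\Sigma\preceq I$. Define

$$
G(x)=\tfrac12\|\Pi_K(\Sigma^{1/2}x)\|^2,\qquad f(x)=\nabla G(x)=\Sigma^{1/2}\Pi_K(\Sigma^{1/2}x).
$$

The function $G$ is convex and, because $K$ is convex, $f$ is 1-Lipschitz. Thus $0\preceq\nabla f\preceq I$ almost everywhere.

Put $\xi_b=\Sigma^{-1/2}Z_b$ and $d=\mathbb E\|f(\xi_0)\|^2$. The vector $Z_0$ has the law of an $N(0,\kappa^{-1}I)$ vector plus independent centered noise. Jensen's inequality therefore gives

$$
d\ge\kappa^{-1}\mathbb E\|\Pi_KZ_0\|^2\ge\kappa^{-2}\delta .
$$

Let $W=(\xi_0+\xi_1)/\sqrt2$ and $V=(\xi_0-\xi_1)/\sqrt2$, which are independent standard normal vectors. The variable

$$
S=\frac{T(Z_0,Z_1)}{2d^{1/2}}=\frac{V^\top f(W)}{d^{1/2}}
$$

has mean zero and variance one. Moreover, $U=\mathrm{pr}(S\le0\mid\xi_0)$ and $\rho=\mathrm{var}\{\mathbb E(S\mid\xi_0)\}$.

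*Step 1: bounds on $\rho$.* Let $G=\sum_{j\ge0}G_j$ be the expansion of $G$ by Hermite degree, and put $q_j=j\,\mathbb EG_j^2/d$ for $j\ge1$. Then $\sum_jq_j=1$. Using $0\preceq\nabla f\preceq I$, Gaussian integration by parts and Lemma 1(ii),

$$
\sum_j(j-1)q_j=\frac{\mathbb E\|\nabla f\|_F^2}{d}\le\frac{\mathbb E\operatorname{tr}\nabla f}{d}=\frac{\mathbb E\,\xi_0^\top f(\xi_0)}{d}=\frac{\mathbb E\|\Pi_KZ_0\|^2}{d}\le\kappa .
$$

Mehler's formula gives

$$
\mathbb E\{G(\xi_0\cos\omega+\xi_1\sin\omega)\mid\xi_0\}=\sum_j(\cos\omega)^jG_j(\xi_0).
$$

Differentiating in $L^2$ at $\omega=\pi/4$ yields $\mathbb E(S\mid\xi_0)=d^{-1/2}\sum_jj2^{-j/2}G_j(\xi_0)$. Hence

$$
\rho=\sum_{j\ge1}j2^{-j}q_j. \tag{7}
$$

Since $j2^{-j}\le1/2$, we have $\rho\le1/2$. Jensen's inequality gives $\rho\ge\sum_j2^{-j}q_j\ge2^{-1-\kappa}$.

For every integer $j\ge1$,

$$
j2^{-j}\ge\frac12-\frac{11}{128}(j-1).
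$$

Indeed, for $j=1,\dots,6$, the two sides multiplied by 128 are $64,64,48,32,20,12$ and $64,53,42,31,20,9$. For $j\ge7$ the right side is negative. When $\kappa=1$, averaging against $q_j$ gives $\rho\ge53/128$.

*Step 2: a smooth approximation.* The gradient of $S$ need not be Lipschitz, so we replace $S$ by a difference quotient. For $0<s<1$ and $c=(1-s^2)^{1/2}$, let

$$
H=\frac{G(cW+sV)-G(W)}{s\,d^{1/2}} .
$$

Then $\mathbb EH=0$, and $\nabla H$ is Lipschitz with constant $\lambda=2/(sd^{1/2})$.

Let $Q(t)=\sum_jq_jt^{j-1}$. Mehler's formula gives $\mathbb E f(W)^\top f(cW+sV)=d\,Q(c)$. By Step 1,

$$
1\ge Q(c)\ge1-\kappa(1-c)\ge1-\kappa s^2 .
$$

Integration by parts in $V$ gives $\mathbb E(SH)=Q(c)$. Also

$$
\mathbb EH^2=\frac2{s^2}\sum_j\frac{q_j}{j}(1-c^j)\le\frac{2(1-c)}{s^2}\le1+s^2 .
$$

It follows that

$$
\mathbb E(S-H)^2\le(1+2\kappa)s^2. \tag{8}
$$

In the orthogonal coordinates $(W,V)$, the gradient of $sd^{1/2}H$ is $\big(cf(cW+sV)-f(W),\ sf(cW+sV)\big)$. Therefore

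$$
\beta^2=\mathbb E\|\nabla H\|^2=\frac{2-2cQ(c)}{s^2}\le2(1+\kappa).
$$

*Step 3: the law of $U$.* We may assume that $d$ exceeds a constant depending on $\kappa$, since otherwise the claim is trivial. Take $s=d^{-3/10}$, so that $\lambda\beta\le Cd^{-1/5}$.

Define $m,r,\sigma$ as in Lemma 6. Conditional expectation is an orthogonal projection, so (8) gives

$$
|r-\rho^{1/2}|+|\sigma-(1-\rho)^{1/2}|\le Cs .
$$

By Step 1, $r$ and $\sigma$ are bounded away from zero.

Let $\eta=d^{-1/5}$ and $P=\mathrm{pr}(|S-H|>\eta\mid\xi_0)$. By (8), $\mathbb EP\le Cd^{-1/5}$. Furthermore,

$$
\mathrm{pr}(H\le-\eta\mid\xi_0)-P\le U\le\mathrm{pr}(H\le\eta\mid\xi_0)+P .
$$

The first bound of Lemma 6 now gives

$$
\mathbb E|U-\Phi(-m/\sigma)|\le Cd^{-1/5}. \tag{9}
$$

Put $\gamma=\{(1-\rho)/\rho\}^{1/2}$ and $F(\alpha)=\Phi\{\gamma\,\Phi^{-1}(\alpha)\}$. Since $1\le\gamma\le C$, the function $F$ is $C$-Lipschitz. We have $|\sigma/r-\gamma|\le Cs$, and $z\phi(z)$ is bounded. The second bound of Lemma 6 therefore shows that the distribution function of $\Phi(-m/\sigma)$ is uniformly within $Cd^{-1/5}$ of $F$. Applying Markov's inequality to (9) at level $d^{-1/10}$ gives

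$$
\sup_\alpha|\mathrm{pr}(U\le\alpha)-F(\alpha)|\le Cd^{-1/10}.
$$

By continuity of $F$, the same bound holds for $\mathrm{pr}(U<\alpha)$. Theorem 1(c) and $d\ge\kappa^{-2}\delta$ complete the proof. ∎

### B.5 Proof of Theorem 3

Take a subsequence along which the probability of missing $\theta_0$ tends to its limit superior. The functions $\operatorname{dist}(\cdot,C_n)$ are 1-Lipschitz and vanish at zero. By the Arzelà–Ascoli theorem, they converge along a further subsequence. The limit is the distance function of its zero set $C$, because the points of $C_n$ that nearly attain the distance from a fixed point stay bounded and accumulate only in $C$.

Inequality (1) fails at $\theta_0$ exactly when

$$
\Delta^\dagger_{n,b}=\Delta_{n,b}-\nabla\tilde L_{n,b}(\check\theta_b)^\top(\check\theta_b-\theta_0)>2\epsilon .
$$

By Lemma 3, jointly over $b$,

$$
\Delta^\dagger_{n,b}\Rightarrow2u_b^\top Z_0-\|u_b\|^2-(Z_0+Z_b-u_b)^\top u_b=(Z_0-Z_b)^\top\Pi_C(Z_0+Z_b).
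$$

This limit is antisymmetric in $(Z_0,Z_b)$ for every closed $C$.

The region misses $\theta_0$ only if at least $B-k+1$ of the $\Delta^\dagger_{n,b}$ are at least $2\epsilon$, which is a closed event. By the portmanteau theorem, the limiting probability of a miss is at most the probability that at least $B-k+1$ of the limits are positive. Lemma 2 bounds this by $(2k-1)/(B+1)$. ∎
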